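\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\SCV}{\mathrm{SCV}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\UM}{\mathrm{U}}
\newcommand{\IFR}{\mathrm{IFR}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

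\title{Sharp Concentration Laws for Shape-Constrained Matrix-Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Erlang law of order $N$ is log-concave and has squared coefficient of variation (SCV) $1/N$. The explicit matrix-exponential families known to improve this rate have oscillating densities. We determine how much concentration is possible without oscillation. As $N\to\infty$, the least SCV of a matrix-exponential law of order at most $N$ is asymptotic to $4/(3N^2)$ for unimodal densities, to $\log^2N/(\pi^4N^2)$ for increasing failure rates, and to $8\log^2N/(\pi^4N^2)$ for log-concave densities. With no shape constraint, the least distance to the unit delay in the sub-exponential norm is asymptotic to $2\log N/(\pi^2N)$. The lower bounds allow arbitrary poles. The upper bounds come from closed-form families that have the required shape at all sufficiently large orders. These families attain the first constant and come arbitrarily close to the other three.
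\end{abstract}

\section{Introduction}\label{sec:intro}

A random time $X$ is a good substitute for a fixed delay when $\SCV(X)=\Var(X)/\E[X]^2$ is small. Among phase-type laws of order $N$, the smallest value is the Erlang value $1/N$ \cite{aldous1987}. Matrix-exponential (ME) laws can do much better, as numerical optimization indicated \cite{horvath2016,horvath2020}. Battagliola and Peralta \cite{bp-fejer} proved that the advantage persists at large orders: their powered-Fej\'er family has SCV of order $\log^3N/N^2$. They later gave a harmonic construction showing that $(1+o(1))/N^2$ is attainable \cite{bp-harmonic}, and proved that the minimum over ME laws with real poles is asymptotic to $\pi^2/N^2$ \cite{bp-real}.

All three results give up the shape of the Erlang law. Their densities vanish at interior points, so they are not unimodal and do not have an increasing failure rate (IFR). They therefore cannot replace an Erlang delay in an argument that needs one of these properties, or the stronger property of log-concavity. The concentration in \cite{bp-fejer} also does not extend to exponential moments, since $\E[\e^{X}]=\infty$ for every member of that family. We know of no earlier improvement of the rate $1/N$ under any of these shape constraints.

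This paper strengthens the concentration law of \cite{bp-fejer} in rate and in shape together, and shows that the outcome is optimal. Theorem~\ref{thm:main} states that the infima of the SCV over unimodal, IFR and log-concave ME laws of order at most $N$ satisfy
\[
 v_N^{\UM}\sim\frac{4}{3N^2},\qquad
 v_N^{\IFR}\sim\frac{\log^2N}{\pi^4N^2},\qquad
 v_N^{\LC}\sim\frac{8\log^2N}{\pi^4N^2}.
\]
Thus unimodality costs a factor $4/3$ relative to the bound of \cite{bp-harmonic}, while an increasing failure rate costs a factor of order $\log^2N$. The logarithm is forced by exponential tails. The same theorem shows that the supremum of the $L$ for which $\E[\e^{L|X-1|}]\le2$ is possible at order $N$ is asymptotic to $\pi^2N/(2\log N)$. Our constructions involve no optimization, and our lower bounds place no restriction on the poles. The results are asymptotic, and we do not estimate the order from which the shape properties hold.

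Several tools are borrowed. Damped trigonometric polynomials come from \cite{horvath2016}, and the use of a cosine power to suppress their tails comes from \cite{bp-harmonic}. Deleting zeros from a squared polynomial is the classical Fej\'er--Korovkin device, also used in \cite{bp-real}. Doubly exponential decay in a strip is familiar from quadrature \cite{sugihara1997}. The lower bounds use periodization, as in extremal problems for positive definite functions \cite{boas1945,kolountzakis2006}, and the averaging argument behind Cartan's identity \cite[Chapter~1]{hayman1964}.

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants. The letter $C$ denotes a positive constant that may change between occurrences. It may depend on a fixed parameter $\delta$, but not on the index of a family. The Lebesgue measure of a set $E$ is $|E|$, and $x_+=\max(x,0)$.

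\section{The shape-constrained framework}\label{sec:background}

An exponential polynomial $\sum_jP_j(t)\e^{s_jt}$, with distinct $s_j$ and $\re s_j<0$, has \emph{order} $\sum_j(1+\deg P_j)$. We write $X\in\ME(N)$ if $X$ has a density on $[0,\infty)$ of this form with order at most $N$. Equivalently, $\E[\e^{-sX}]$ is a strictly proper rational function of degree at most $N$ \cite[Chapter~4]{bladt2017}.

A density $f$ with distribution function $G$ is \emph{unimodal} if it is nondecreasing up to some point and nonincreasing afterwards. It is \emph{IFR} if $f/(1-G)$ is nondecreasing, and \emph{log-concave} if $\log f$ is concave. A log-concave density is unimodal and IFR, and its ratio $f/G$ is nonincreasing \cite{bagnoli2005}. Let $v_N^{\UM}$, $v_N^{\IFR}$ and $v_N^{\LC}$ be the infima of the SCV over the corresponding subclasses of $\ME(N)$. Rescaling time preserves the order, the SCV and each shape. To measure sub-exponential concentration, put
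\[
 \|Y\|_{\psi_1}:=\inf\{u>0:\E[\e^{|Y|/u}]\le2\},\qquad
 u_N:=\inf_{X\in\ME(N)}\|X-1\|_{\psi_1}.
\]

Both of our constructions use a damped cosine power, shifted so that its maximum is exactly at the origin. Given a delay $L>0$, a damping rate $\beta>0$ and $\eta\in(0,1]$, set
\begin{equation}\label{eq:window}
\begin{gathered}
 h:=(1+\eta)L,\qquad \omega:=\frac{2\pi}{h},\qquad r:=\Bigl\lceil\frac{\beta h}{\eta^2}\Bigr\rceil,\\
 w(x):=\e^{-\beta x}\Bigl(\cos\frac{\pi x}{h}+\frac{\beta h}{2\pi r}\sin\frac{\pi x}{h}\Bigr)^{2r}.
\end{gathered}
\end{equation}
Then $\e^{\beta x}w(x)$ is a trigonometric polynomial of degree $r$ in $\omega x$.

\begin{lemma}[Window bounds]\label{lem:window}
The function $w$ is log-concave on $[-L/4,L/4]$, and $w(0)=1$. For $x\ge-L$,
\begin{align}
 &0\le w(x)\le1,\qquad 1-w(x)\le\frac{80rx^2}{L^2},\qquad |w'(x)|\le\frac{26r}{L}\,w(x)^{1/2},\label{eq:wlocal}\\
 &w(x)\le\e^{-\beta|x|/2}\qquad\text{if }|x|\ge\eta^2L/4.\label{eq:wtail}
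\end{align}
\end{lemma}

\begin{proof}
Put $\kappa=\pi^2r/h^2\ge\pi^2\beta/(\eta^2h)$ and $x_0=(h/\pi)\arctan(\beta h/(2\pi r))$, so that $0<x_0<h/19$. The bracket in \eqref{eq:window} is a positive multiple of $\cos(\pi(x-x_0)/h)$. On $J=(x_0-h/2,x_0+h/2)$ we therefore have
\[
 (\log w)''(x)=-2\kappa\sec^2\bigl(\pi(x-x_0)/h\bigr),\qquad \log w(0)=(\log w)'(0)=0.
\]
This gives log-concavity, and $w(x)\le\e^{-\kappa x^2}$ on $\overline J$. The latter bound is at most $\e^{-\beta|x|}$ when $|x|\ge\eta^2L/4$.

Outside $J$ we use $w(x+h)=\e^{-\beta h}w(x)$. If $x\in\overline J+kh$ with $k\ge1$, then $w(x)\le\e^{-\beta kh}\le\e^{-\beta x/2}$. If $-L\le x\le x_0-h/2$, then $x+h\in\overline J$ and $x+h\ge\eta L$, so
\[
 w(x)\le\exp(\beta h-\kappa\eta^2L^2)\le\exp\bigl((2-\pi^2/2)\beta L\bigr)\le\e^{-\beta|x|}.
\]
This proves $w\le1$ and \eqref{eq:wtail}.

For $|x|\le L/4$ we have $|x-x_0|<h/3$, hence $(\log w)''\ge-8\kappa$ and $1-w(x)\le4\kappa x^2$. For $|x|\ge L/4$ we have $8\kappa x^2\ge1$. Together these give the second bound in \eqref{eq:wlocal}. Finally, write $w=v^{2r}$, where $v$ is $\e^{-\beta x/(2r)}$ times the bracket. On $[-L,\infty)$ we have $|v|\le1$ and $|v'|\le\e^{1/2}(1+2\pi)/h\le13/L$. Thus $|w'|\le2r|v|^r|v'|\le26rw^{1/2}/L$.
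\end{proof}

\section{Two explicit families}\label{sec:family}

The first family starts from the Fej\'er kernel $\Phi_m(y)=\sin^2(my/2)/(m\sin^2(y/2))$, with $m\ge4$. This kernel is a polynomial of degree $m-1$ in $\cos y$, with a double zero at $\cos(2\pi/m)$. Hence
\begin{equation}\label{eq:Am}
 A_m(\theta):=\frac1{m^3}\int_\theta^\pi\frac{\Phi_m(y)\sin y}{(\cos y-\cos(2\pi/m))^2}\,\dd y
\end{equation}
is a polynomial of degree $m-2$ in $\cos\theta$. It is even, nonnegative, and nonincreasing on $[0,\pi]$.

\begin{definition}[Integrated-Fej\'er family]\label{def:uni}
Take $L=1$, $\eta=m^{-1/4}$ and $\beta=100\log m$ in \eqref{eq:window}. Let $X_m$ have density proportional to
\[
 g_m(t):=A_m\bigl(\omega(t-1)\bigr)\,w(t-1)+m^{-4}t\e^{-t},\qquad t\ge0.
\]
\end{definition}

The second family moves a fixed profile to a large delay $L$. Fix $\delta\in(0,1/2)$, and for $x\ge0$ put
\[
 b(x):=(1+\delta x)\e^{-x}-\delta(1-\delta)\e^{-x/\delta},\qquad b_0(x):=(1+x)\e^{-x}.
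\]
Note that $b'(0)=b_0'(0)=0$. The function $\e^xb(x)$ is positive with negative second derivative, so $(\log b)''<0$ on $[0,\infty)$. We use three positive profiles on $\R$, each with a left decay rate $\lambda$:
\begin{align*}
 p^{\LC}(x)&:=b(|x|), &\lambda&=1,\\
 p^{\IFR}(x)&:=\begin{cases}b(x),&x\ge0,\\ b(0)\bigl[\delta^4b_0(\delta|x|)+(1-\delta^4)b_0(|x|/\delta)\bigr],&x<0,\end{cases} &\lambda&=\delta,\\
 p^{\SE}(x)&:=\delta^{-1}b(|x|/\delta)+\delta^2b(|x|), &\lambda&=1.
\end{align*}
After normalization, they approach the Laplace law, the exponential law and a point mass as $\delta\to0$.

\begin{definition}[Delayed-profile family]\label{def:delay}
Let $p$ be one of these profiles and let $L\ge3$ be an integer. Take $\eta=(\log L)^{-1/3}$ and $\beta=8$ in \eqref{eq:window}, and set
\[
 W:=1+\lambda+4\delta,\qquad \eps:=\frac1{\log L},\qquad
 D:=\Bigl\lceil\frac{Wh}{2\pi^2}\log(L\log L)\Bigr\rceil,
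\]
\[
 K(s):=\exp\Bigl(-\eps\cos\frac{\pi(s+(1-\lambda)/2)}{W}\Bigr),\qquad
 T(x):=\frac1h\sum_{|j|\le D}K(\ii j\omega)\,\e^{\ii j\omega x}.
\]
Define $d_L(x):=T(x)w(x)\ind_{\{x\ge-L\}}$ and $q_L:=p*d_L$. Let $Z_L$ have density proportional to $q_L(t-L)$, $t\ge0$.
\end{definition}

The kernel $d_L$ is real because $K(\bar s)=\overline{K(s)}$, but it need not be nonnegative. Theorem~\ref{thm:delay} shows that $q_L>0$ for large $L$, so $Z_L$ is then well defined. The approximation of the unit delay is $Z_L/L$.

\begin{proposition}[ME order]\label{prop:order}
On $t\ge0$, the functions $g_m(t)$ and $q_L(t-L)$ are exponential polynomials of respective orders at most
\[
 n_m:=2(m+r)-1\sim2m,\qquad \tilde n_L:=2(D+r)+6\sim\frac{W}{\pi^2}L\log L.
\]
\end{proposition}

\begin{proof}
The first term of $g_m$ is $\e^{-\beta t}$ times a trigonometric polynomial of degree at most $m-2+r$, where $r=O(\sqrt m\log m)$. The second term has order two.

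For $t\ge0$, the function $d_L(t-L)$ is a combination of the exponentials $\e^{(-8+\ii j\omega)t}$ with $|j|\le D+r$, where now $r=O(L\log^{2/3}L)$. Write
\[
 q_L(t-L)=\int_0^tp(x)\,d_L(t-x-L)\,\dd x+\int_0^\infty p(-x)\,d_L(t+x-L)\,\dd x.
\]
The second integral is a combination of the same exponentials. The first is a convolution on $[0,\infty)$, so its transform acquires only the poles of the transform of $p|_{[0,\infty)}$. There are at most five of these, counted with multiplicity.
\end{proof}

In particular, the coefficients and moments of both families are obtained from finite sums of elementary integrals.

\section{Asymptotics of the families}\label{sec:upper}

We begin with the unimodal family, whose variance is determined by the scaling limit of $A_m$.

\begin{theorem}[Unimodal concentration]\label{thm:uni}
For all large $m$, the density of $X_m$ is unimodal with mode $1$. Moreover, $\E[X_m]=1+o(1/m)$ and $\SCV(X_m)\sim4/(3n_m^2)$.
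\end{theorem}

\begin{proof}
Substituting $y/m$ for $y$ in \eqref{eq:Am} gives $A_m(z/m)=\int_{|z|}^{\pi m}a_m(y)\,\dd y$ for $|z|\le\pi m$, where
\[
 a_m(y)=\frac{\sin^2(y/2)\,\sin(y/m)}{4m^5\sin^2\frac{y}{2m}\,\sin^2\frac{y+2\pi}{2m}\,\sin^2\frac{y-2\pi}{2m}}
 \longrightarrow a(y):=\frac{16\sin^2(y/2)}{y\,(y^2-4\pi^2)^2}.
\]
The arguments of the sines in the denominator lie in $[-\pi/4,3\pi/4]$, where $|\sin u|\asymp|u|$. Hence $0\le a_m(y)\le Ca(y)\le C(1+y)^{-5}$ on $[0,\pi m]$. It follows that
\begin{equation}\label{eq:Alimit}
 A_m(z/m)\to A(z):=\int_{|z|}^\infty a(y)\,\dd y,\qquad A_m(z/m)\le C(1+|z|)^{-4}\quad(|z|\le\pi m),
\end{equation}
and that $A_m\le C$ and $|A_m'|\le Cm$ everywhere.

Put $x=t-1$. On $|x|\le1/4$, each of the nonnegative functions $A_m(\omega x)$, $w(x)$ and $t\e^{-t}$ is nondecreasing for $x\le0$ and nonincreasing for $x\ge0$. The same is then true of $g_m$. For $|x|\ge1/4$ and $x\ge-1$, Lemma~\ref{lem:window} gives
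\[
 \Bigl|\frac{\dd}{\dd x}\bigl(A_m(\omega x)w(x)\bigr)\Bigr|\le Cm\,w(x)^{1/2}\le Cm^{1-25|x|}\le Cm^{-5}\e^{-|x|}.
\]
The derivative of the second term of $g_m$ is $-m^{-4}x\e^{-1-x}$, which has modulus at least $m^{-4}\e^{-|x|}/(4\e)$ in this region. For large $m$ it determines the sign of $g_m'$ there. This proves unimodality.

Now let $k\in\{0,1,2\}$. By \eqref{eq:wtail}, the region $|x|\ge1/4$ and the second term of $g_m$ together contribute $O(m^{-4})$ to $\int_0^\infty(t-1)^kg_m(t)\,\dd t$. In the remaining integral put $z=m\omega x$. By \eqref{eq:wlocal}, $w(z/(m\omega))$ is at most $1$ and tends to $1$. Dominated convergence and \eqref{eq:Alimit} yield
\[
 (m\omega)^{k+1}\int_0^\infty(t-1)^kg_m(t)\,\dd t\longrightarrow\int_\R z^kA(z)\,\dd z.
\]
The limit vanishes for $k=1$, which gives the claim about the mean. The function $ya(y)$ is proportional to the squared modulus of the Fourier transform of $\sin(2\pi\xi)\ind_{[0,1]}(\xi)$. By Fubini's and Plancherel's theorems,
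\[
 \frac{\int_\R z^2A(z)\,\dd z}{\int_\R A(z)\,\dd z}
 =\frac{\int_0^\infty y^3a(y)\,\dd y}{3\int_0^\infty ya(y)\,\dd y}=\frac{4\pi^2}{3}.
\]
Since $\omega\to2\pi$, we obtain $\Var(X_m)\sim1/(3m^2)\sim4/(3n_m^2)$.
\end{proof}

For the second family we need control far into the tails. It comes from an estimate on the strip
\[
 S:=\{s\in\mathbb C:-1-\delta\le\re s\le\lambda+\delta\}.
\]

\begin{lemma}[Approximate identity on a strip]\label{lem:kernel}
The function $M_L(s):=\int_\R\e^{-sx}d_L(x)\,\dd x$ is analytic for $\re s>-8$. As $L\to\infty$, we have $\sup_S|M_L|\le1+o(1)$, and $M_L\to1$ uniformly on compact subsets of $S$.
\end{lemma}

\begin{proof}
Analyticity follows from the form of $d_L$. Put $\gamma=\sin(\pi\delta/(2W))$. Since $\re\cos(x+\ii y)=\cos x\cosh y$,
\begin{equation}\label{eq:Kbound}
 |K(\sigma+\ii y)|\le\exp\bigl(-\eps\gamma\cosh(\pi y/W)\bigr),\qquad -1-\tfrac32\delta\le\sigma\le\lambda+\tfrac32\delta.
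\end{equation}
Thus $|K|\le1$ on $S$, and $K\to1$ locally uniformly because $\eps\to0$. It suffices to prove that $\sup_S|M_L-K|\to0$.

Let $k(x)=(2\pi)^{-1}\int_\R K(\ii y)\e^{\ii xy}\,\dd y$ and $\rho(x)=\sup_{s\in S}|\e^{-sx}|$, so that $1\le\rho(x)\le\e^{2|x|}$. Moving the line of integration to the two edges of the strip in \eqref{eq:Kbound}, and using $\cosh u\ge|u|$, gives
\begin{equation}\label{eq:kbound}
 \rho(x)|k(x)|\le C\eps^{-1}\e^{-\delta|x|/2}.
\end{equation}
By Fourier inversion and analytic continuation, $K(s)=\int\e^{-sx}k(x)\,\dd x$ on $S$. We are left to show that $\int\rho\,|d_L-k|\to0$. Split this integral at $|x|=x_1:=\eta^2L/4$.

By \eqref{eq:Kbound}, $|T|\le C/\eps$. Hence \eqref{eq:wtail} and \eqref{eq:kbound} bound the integral over $|x|\ge x_1$ by $C\eps^{-1}\e^{-\delta x_1/2}$, which tends to zero.

For $|x|\le x_1$, Poisson summation gives
\[
 T(x)-k(x)=\sum_{j\ne0}k(x+jh)-\frac1h\sum_{|j|>D}K(\ii j\omega)\e^{\ii j\omega x}.
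\]
The first sum is $O(\eps^{-1}\e^{-\delta L/4})$ by \eqref{eq:kbound}. The choice of $D$ ensures that $\eps\cosh(\pi j\omega/W)\ge L/2$ for $|j|>D$. Applying this to half of the exponent in \eqref{eq:Kbound} shows that the second term is $O(\eps^{-1}\e^{-\gamma L/4})$. Since $\int_{-x_1}^{x_1}\rho=\e^{o(L)}$, we get $\int_{-x_1}^{x_1}\rho\,w\,|T-k|\to0$. Finally, \eqref{eq:wlocal} and \eqref{eq:kbound} give
\[
 \int_{-x_1}^{x_1}\rho\,|k|\,(1-w)\le\frac{Cr}{\eps L^2}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{theorem}[Shape-preserving delay]\label{thm:delay}
Fix $\delta\in(0,1/2)$ and one of the three profiles $p$. Then $\sup_\R|q_L/p-1|\to0$ as $L\to\infty$. For all large $L$, the law of $Z_L$ is log-concave if $p=p^{\LC}$, and IFR if $p=p^{\IFR}$.
\end{theorem}

\begin{proof}
The two-sided transform $P(s)=\int\e^{-sx}p(x)\,\dd x$ extends to a rational function. Its only poles in $S$ are double poles at $-1$ and $\lambda$. Put $j_0=1$ for $p^{\IFR}$ and $j_0=2$ for the other two profiles. Then $p\in C^{j_0}(\R)$, so integration by parts gives $P(s)=O(|s|^{-j_0-2})$. For $0\le j\le j_0$,
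\[
 (q_L-p)^{(j)}(x)=\frac1{2\pi\ii}\int_{\ii\R}s^j\e^{sx}\bigl(M_L(s)-1\bigr)P(s)\,\dd s.
\]
Write $\lambda_+=1$ and $\lambda_-=\lambda$. Move the contour to the left edge of $S$ if $x\ge0$, and to the right edge if $x\le0$. This is allowed because $M_L$ is bounded on $S$. On the half-line $\pm x\ge0$ we obtain
\begin{equation}\label{eq:difference}
 (q_L-p)^{(j)}(x)=\frac{\dd^j}{\dd x^j}\Bigl[(a_L^\pm+b_L^\pm|x|)\e^{-\lambda_\pm|x|}\Bigr]+o(1)\,\e^{-(\lambda_\pm+\delta)|x|}.
\end{equation}
The first term comes from the double pole. Its coefficients tend to zero, because $M_L-1$ and $M_L'$ tend to zero at that pole by Lemma~\ref{lem:kernel}. The factor $o(1)$ is uniform in $x$, by the same lemma and dominated convergence on the new contour.

As $p(x)\asymp(1+|x|)\e^{-\lambda_\pm|x|}$ on each half-line, \eqref{eq:difference} proves the first assertion. It also shows that $q_L^{(j)}\to p^{(j)}$ uniformly for $j\le j_0$. Inserting the formula for $p$ gives, uniformly in large $L$,
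\begin{equation}\label{eq:tails}
 q_L^{(j)}(x)=\frac{\dd^j}{\dd x^j}\Bigl[(A_L^\pm+B_L^\pm|x|)\e^{-\lambda_\pm|x|}\Bigr]+O\bigl(\e^{-(\lambda_\pm+\delta)|x|}\bigr),
\end{equation}
where $A_L^\pm$ and $B_L^\pm$ converge to positive limits.

Let $p=p^{\LC}$. By \eqref{eq:tails},
\[
 \e^{2|x|}\bigl((q_L')^2-q_Lq_L''\bigr)(x)=(B_L^\pm)^2+O\bigl((1+|x|)\e^{-\delta|x|}\bigr).
\]
For large $L$ this is positive outside a compact interval that does not depend on $L$. On that interval, $(q_L')^2-q_Lq_L''$ converges uniformly to the continuous positive function $(p')^2-pp''$. Hence $q_L$ is log-concave on $\R$ for large $L$.

Let $p=p^{\IFR}$, and write $\bar q(x)=\int_x^\infty q$. The derivative of the failure rate $q/\bar q$ has the sign of $q'\bar q+q^2$. We first check that $p'\bar p+p^2>0$ on $\R$. For $x\le0$ this holds because $p'\ge0$. For $x\ge0$ the ratio $p'/p$ is strictly decreasing, so $-p(x)=\int_x^\infty p'<p'(x)\bar p(x)/p(x)$. Next, \eqref{eq:tails} shows that $q_L'>0$ to the left of a fixed point for all large $L$, and that
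\[
 \e^{2x}\bigl(q_L'\bar q_L+q_L^2\bigr)(x)=(B_L^+)^2+O\bigl((1+x)\e^{-\delta x}\bigr),\qquad x\ge0.
\]
So $q_L'\bar q_L+q_L^2>0$ outside a fixed compact interval. Uniform convergence gives the same inequality inside it for large $L$.

Restriction to $[-L,\infty)$, translation and normalization preserve both shape properties.
\end{proof}

\section{Lower bounds and comparisons}\label{sec:lower}

We treat unimodal laws first. The order of an ME law restricts the characteristic function of any scaling limit.

\begin{lemma}[Spectrum of a scaling limit]\label{lem:spectrum}
Let $U_N\in\ME(N)$, and suppose that $N(U_N-1)$ converges in law along a subsequence. Then the characteristic function $\varphi$ of the limit satisfies $|\{\varphi\ne0\}|\le2\pi$.
\end{lemma}

\begin{proof}
Let $\varphi_N$ be the characteristic function of $N(U_N-1)$. The function
\[
 \xi\mapsto\im\bigl(\e^{\ii N\xi}\varphi_N(\xi)\bigr)=\im\E[\e^{\ii N\xi U_N}]
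\]
is rational of degree at most $2N$, and its derivative at $0$ is positive. So it has at most $2N$ real zeros. On a compact interval $I\subset\{\varphi\ne0\}$ we have $\varphi_N\to\varphi$ uniformly. A continuous argument of $\e^{\ii N\xi}\varphi_N(\xi)$ therefore changes by $N|I|+O(1)$ across $I$, which produces at least $N|I|/\pi-O(1)$ zeros. Hence any finitely many disjoint intervals of this kind have total length at most $2\pi$. The set $\{\varphi\ne0\}$ is open, so the claim follows.
\end{proof}

The set $\{\varphi\neq0\}$ need not be bounded. The next lemma uses only its measure.

\begin{lemma}[Unimodal uncertainty inequality]\label{lem:uncertainty}
Let $Y$ have a unimodal law on $\R$, finite variance $\sigma^2$, and characteristic function $\varphi$ with $|\{\varphi\ne0\}|\le2\pi$. Then $\sigma^2\ge4/3$.
\end{lemma}

\begin{proof}
Since $\varphi$ is integrable, $Y$ has a continuous density $f$ that vanishes at infinity. Let $\mathcal Z$ be the set of accumulation points of the zeros of $\varphi$. It is symmetric and does not change when $Y$ is translated. Isolated zeros are countable, so $E:=(0,\infty)\setminus\mathcal Z$ has measure at most $\pi$. By Taylor's formula, a $C^j$ function vanishes together with its first $j$ derivatives at an accumulation point of its zeros.

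\emph{Step 1: if $\tau>0$ and $k\tau\in\mathcal Z$ for all integers $k\ge1$, then $\sigma^2\ge\ell^2/3$, where $\ell=2\pi/\tau$.}
Translate $Y$ so that $0$ is a mode. The finite signed measure $\nu=-\dd f$ is nonnegative on $(0,\infty)$ and nonpositive on $(-\infty,0)$. Fubini's theorem gives $\int|x|^3\,\dd|\nu|=3\E[Y^2]$, and $\int\Pi\,\dd\nu=\E[\Pi'(Y)]$ for every $C^1$ function $\Pi$ with $\Pi'(x)=O(1+x^2)$. In particular, $\int\e^{\ii\xi x}\,\dd\nu=\ii\xi\varphi(\xi)$ is a $C^3$ function of $\xi$. Hence
\[
 \int x^j\e^{\ii k\tau x}\,\dd\nu(x)=0,\qquad 0\le j\le3,\quad k\in\Z\setminus\{0\}.
\]
For a cubic polynomial $\Pi$, the image of $\Pi\,\dd\nu$ on $\R/\ell\Z$ is therefore $\E[\Pi'(Y)]$ times the uniform probability measure.

Fix a real $c\ne0$ and take $\Pi(x)=(x^2-\ell^2)(x/3-c)+c^2x$. Then $\Pi(0)=c\ell^2$, and
\[
 \frac{\Pi(x)}{x}=\Bigl(c-\frac{x^2-\ell^2}{2x}\Bigr)^2+\frac{(x^2-\ell^2)(x^2+3\ell^2)}{12x^2}>0,\qquad|x|\ge\ell.
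\]
Let $J$ be an open interval with one endpoint at $0$, lying on the same side of $0$ as $c$. If $J$ is short enough, then $\Pi(x)$ has the sign of $x$ throughout $J+\ell\Z$. Thus $\Pi\,\dd\nu$ is nonnegative on this set, and so
\[
 0\le\E[\Pi'(Y)]=\E[(Y-c)^2]-\ell^2/3.
\]
Letting $c\to\E[Y]$ completes this step.

\emph{Step 2: $(0,2/\sigma)\subset E$.}
Now translate $Y$ to have mean zero, and let $g=\re\varphi$. Then $g(0)=1$, $g'(0)=0$ and $|g''|\le\sigma^2$. At a positive $\tau\in\mathcal Z$ we have $g(\tau)=g'(\tau)=0$. Hence $|g'(\xi)|\le\sigma^2\min(\xi,\tau-\xi)$ on $[0,\tau]$, and integration gives $1\le\sigma^2\tau^2/4$.

\emph{Step 3: choice of $\tau$.}
Suppose that $\sigma^2<4/3$, and choose $B$ with $\pi<B<2\pi/(\sqrt3\,\sigma)$. Since $\pi/\sqrt3<2$, Step~2 gives $(0,B/2]\subset E$. Thus $E':=E\cap(B/2,\infty)$ has measure at most $\pi-B/2<B/2$. The set of $\tau\in(B/2,B]$ with some positive integer multiple in $E$ has measure at most
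\[
 \sum_{k\ge1}\frac{|E\cap(kB/2,kB]|}{k}=\int_{E'}\ \sum_{\xi/B\le k<2\xi/B}\frac1k\ \dd\xi\le|E'|.
\]
Indeed, with $k_0=\lceil\xi/B\rceil$, the inner sum has at most $k_0$ terms, each at most $1/k_0$. So Step~1 applies to some $\tau\le B$. It gives $\sigma^2\ge4\pi^2/(3B^2)>\sigma^2$, a contradiction.
\end{proof}

The other three lower bounds follow from one inequality, which assumes nothing about shape.

\begin{theorem}[Order cost of exponential moments]\label{thm:cost}
There is an absolute constant $C_0$ with the following property. Let $X\in\ME(N)$, $L\ge1$ and $M\ge1$. Suppose that $M^{-1}\le\E[\e^{-s(X-L)}]\le M$ for all $s$ in a real interval of length $W>0$. Then
\[
 N\ge\frac{W}{\pi^2}\,L\log L-C_0L\log M.
\]
\end{theorem}

\begin{proof}
Let $c$ be the midpoint of the interval, and let $F$ be the rational Laplace transform of $X$. For $z=x+\ii y$ put
\[
 R(z)=M^{-1}\e^{Lc}F(c+Wz/\pi),\qquad \Lambda=LW/\pi,\qquad H(z)=-\Lambda x-\log|R(z)|.
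\]
On the strip $|x|<\pi/2$ the function $R$ has no poles, and $H(z)=\log M-\log|\E[\e^{-s(X-L)}]|$ with $s=c+Wz/\pi$. So $H$ is nonnegative and superharmonic there, and $H(0)\le2\log M$.

The map $\zeta=\tan(z/2)$ takes the strip conformally onto the unit disc, and the hyperbolic metric $2|\dd\zeta|/(1-|\zeta|^2)$ becomes $|\dd z|/\cos x$. The rectangle $\mathcal R=\{|x|<1,\ |y|<\log L+1\}$ lies in the hyperbolic disc of radius $\log L+3$ about $0$. This disc has hyperbolic area $2\pi(\cosh(\log L+3)-1)\le\pi\e^3L$. The mean of $H$ over each circle $|\zeta|=\text{const}$ is at most $H(0)$, and hyperbolic area dominates $\dd x\,\dd y$. Hence
\begin{equation}\label{eq:Hmean}
 \int_{\mathcal R}H\,\dd x\,\dd y\le2\pi\e^3L\log M.
\end{equation}

Choose $\chi\in C_c^\infty(\mathcal R)$ with $0\le\chi\le1$, with $\chi(\ii y)=1$ for $|y|\le\log L$, and with $|\Delta\chi|\le C_1$ for an absolute constant $C_1$. For each $\theta$, the function $R-\e^{\ii\theta}$ has at most $N$ zeros, counted with multiplicity. Therefore $\int\log|R-\e^{\ii\theta}|\,\Delta\chi\le2\pi N$. By Jensen's formula, the average of $\log|R-\e^{\ii\theta}|$ over $\theta\in[0,2\pi]$ is $(\log|R|)_+=(-\Lambda x-H)_+$. This differs from $(-\Lambda x)_+$ by at most $H$. Consequently,
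\[
 2\pi N\ge\int(-\Lambda x)_+\,\Delta\chi-C_1\int_{\mathcal R}H
 =\Lambda\int_\R\chi(\ii y)\,\dd y-C_1\int_{\mathcal R}H.
\]
The first term is at least $2\Lambda\log L$, and \eqref{eq:Hmean} bounds the second.
\end{proof}

It remains to find how long an interval each shape guarantees.

\begin{lemma}[Exponential moments from shape]\label{lem:shape}
Put $W_*=1$ in the IFR case and $W_*=2\sqrt2$ in the log-concave case. For each $W\in(0,W_*)$ there are constants $R,M>1$ with the following property. If an ME law $X$ of that shape has variance $1$ and mean $L>R$, then $1\le\E[\e^{-s(X-L)}]\le M$ on some interval of length $W$.
\end{lemma}

\begin{proof}
Fix $W'\in(W,W_*)$. Let $g$, $G$ and $Q$ be the density, distribution function and quantile function of $Y=X-L$. The density is positive on $(-L,\infty)$, because it is analytic and its failure rate is nondecreasing. For $2\le R<L$, put $\lambda_+=g(R)/(1-G(R))$. Put $\lambda_-=g(-R)/G(-R)$ in the log-concave case, and $\lambda_-=0$ in the IFR case. We claim that $\lambda_-+\lambda_+>W'$ for a suitable $R$ that depends only on $W'$.

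By Chebyshev's inequality, $Q$ maps $I_R=[R^{-2},1-R^{-2}]$ into $[-R,R]$. Monotonicity of $g/(1-G)$ gives $Q'(u)\ge1/(\lambda_+(1-u))$ on $I_R$. In the log-concave case, monotonicity of $g/G$ also gives $Q'(u)\ge1/(\lambda_-u)$ there. Moreover,
\begin{equation}\label{eq:quantile}
 1=\Var(Y)\ge V_R(Q):=\frac12\iint_{I_R^2}\bigl(Q(u)-Q(v)\bigr)^2\,\dd u\,\dd v.
\end{equation}
In the IFR case this gives $\lambda_+^2\ge V_R(Q_{\exp})$, where $Q_{\exp}(u)=-\log(1-u)$. As $R\to\infty$, the right side increases to the variance $1$ of the exponential law, and the claim follows.

For the log-concave case, let $E_1,E_2$ be independent standard exponentials. For $0<\mu<W'$, let $Q_\mu$ be the quantile function of $E_1/(W'-\mu)-E_2/\mu$. Then
\[
 Q_\mu'(u)=\frac1{\min\{\mu u,(W'-\mu)(1-u)\}},\qquad
 V_R(Q_\mu)\uparrow\frac1{\mu^2}+\frac1{(W'-\mu)^2}\ge\frac8{(W')^2}>1
\]
as $R\to\infty$. For fixed $R$, the map $\mu\mapsto V_R(Q_\mu)$ is continuous from $[0,W']$ to $[0,\infty]$ if it is given the value $\infty$ at both endpoints. By compactness, there is an $R$ with $V_R(Q_\mu)>1$ for all $\mu$. If $\lambda_-+\lambda_+\le W'$, then $Q'\ge Q_{\lambda_-}'$ on $I_R$, which contradicts \eqref{eq:quantile}. This proves the claim.

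Choose $\mu_\pm\in[0,\lambda_\pm]$ with $\mu_-+\mu_+=W'$. The same monotonicity properties give $\mathbb P(\pm Y>x)\le\e^{-\mu_\pm(x-R)}$ for $x\ge R$. With $t=W/W'<1$, it follows that $\E[\e^{-sY}]\le\e^{WR}/(1-t)$ for $s\in[-t\mu_+,t\mu_-]$. The lower bound is Jensen's inequality.
\end{proof}

\begin{theorem}[Sharp concentration laws]\label{thm:main}
As $N\to\infty$,
\[
 v_N^{\UM}\sim\frac{4}{3N^2},\qquad
 v_N^{\IFR}\sim\frac{\log^2N}{\pi^4N^2},\qquad
 v_N^{\LC}\sim\frac{8\log^2N}{\pi^4N^2},\qquad
 u_N\sim\frac{2\log N}{\pi^2N}.
\]
The family $X_m$ attains the first constant. The families $Z_L/L$, with the respective profiles $p^{\IFR}$, $p^{\LC}$ and $p^{\SE}$, attain the other three in the limit $L\to\infty$ followed by $\delta\to0$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Take the largest $m$ with $n_m\le N$. Then $n_m\sim N$, and Theorem~\ref{thm:uni} gives the bound on $v_N^{\UM}$.

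For the other bounds, fix $\delta$ and a profile, and take the largest $L$ with $\tilde n_L\le N$. Proposition~\ref{prop:order} gives $L\sim\pi^2N/(W\log N)$, where $W=1+\lambda+4\delta$. Let $Y_\delta$ have density proportional to $p$. By Theorem~\ref{thm:delay}, the mean and variance of $Z_L-L$ converge to those of $Y_\delta$. Hence
\[
 \SCV(Z_L)\sim\frac{\Var(Y_\delta)}{L^2}\sim W^2\Var(Y_\delta)\,\frac{\log^2N}{\pi^4N^2}.
\]
As $\delta\to0$, we have $\int_0^\infty x^kb(x)\,\dd x\to k!$ and $\int_{-\infty}^0|x|^kp^{\IFR}(x)\,\dd x=O(\delta)$ for $k=0,1,2$. So $W^2\Var(Y_\delta)$ tends to $1$ for $p^{\IFR}$, and to $2^2\cdot2=8$ for $p^{\LC}$.

For $p=p^{\SE}$ we have $\int p\to2$ as $\delta\to0$, while
\[
 \int_\R\e^{(1-\delta)|x|}p(x)\,\dd x\le2\int_0^\infty(1+\delta x)\e^{-(1-\delta)x}\,\dd x+4\delta\longrightarrow2.
\]
For small fixed $\delta$, Theorem~\ref{thm:delay} therefore gives $\E[\e^{(1-\delta)|Z_L-L|}]\le2$ when $L$ is large. Thus $\|Z_L/L-1\|_{\psi_1}\le1/((1-\delta)L)$. Since $W=2+4\delta$, letting $\delta\to0$ gives the bound on $u_N$.

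\emph{Lower bounds.} Suppose that $\liminf N^2v_N^{\UM}<4/3$. Along a subsequence there are unimodal $U_N\in\ME(N)$ with mean $1$ and $N^2\Var(U_N)\le v<4/3$. By tightness, a further subsequence of $N(U_N-1)$ converges in law. The limit has variance at most $v$, and it is unimodal because weak limits of unimodal laws are unimodal \cite[Chapter~1]{dharmadhikari1988}. This contradicts Lemmas~\ref{lem:spectrum} and~\ref{lem:uncertainty}.

Next, let $X\in\ME(N)$ be IFR or log-concave. Rescale it to have variance $1$, so that its mean is $L=\SCV(X)^{-1/2}$. Fix $W\in(0,W_*)$. By Lemma~\ref{lem:shape} and Theorem~\ref{thm:cost}, either $L\le R$ or $N\ge\pi^{-2}WL\log L-C_0L\log M$, where $R$ and $M$ depend only on $W$ and the shape. Hence, uniformly in $X$,
\begin{equation}\label{eq:Lbound}
 L\le(1+o(1))\frac{\pi^2N}{W\log N}.
\end{equation}
Letting $W\uparrow W_*$ gives the bounds on $v_N^{\IFR}$ and $v_N^{\LC}$.

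Finally, suppose that $X\in\ME(N)$ and $\E[\e^{L|X-1|}]\le2$ with $L\ge1$. Then $1/2\le\E[\e^{-s(LX-L)}]\le2$ for $|s|\le1$, where the lower bound follows from the Cauchy--Schwarz inequality. Theorem~\ref{thm:cost}, applied to $LX$, gives \eqref{eq:Lbound} with $W=2$. This is the bound on $u_N$.
\end{proof}

\begin{corollary}\label{cor:compare}
At all sufficiently large orders, there are closed-form log-concave ME laws whose SCV is smaller than that of the powered-Fej\'er family of \cite{bp-fejer} by a factor of order $\log N$. The rate $O(N^{-2})$ is attained by a closed-form unimodal family, and by no IFR family.
\end{corollary}

Table~\ref{tab:compare} places these results beside the earlier ones.

\begin{table}[ht]
\centering\small
\caption{Leading behavior of the SCV at order $N\to\infty$.}\label{tab:compare}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Class or family & SCV & Type of result & Shape of the densities\\
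\midrule
Phase-type \cite{aldous1987} & $1/N$ & minimum & log-concave\\
Powered Fej\'er \cite{bp-fejer} & $\Theta(\log^3N/N^2)$ & one family & oscillating\\
Real poles \cite{bp-real} & $\pi^2/N^2$ & minimum & oscillating\\
Harmonic \cite{bp-harmonic} & $1/N^2$ & upper bound & oscillating\\
\midrule
All unimodal ME laws & $4/(3N^2)$ & infimum & unimodal\\
All IFR ME laws & $\log^2N/(\pi^4N^2)$ & infimum & IFR\\
All log-concave ME laws & $8\log^2N/(\pi^4N^2)$ & infimum & log-concave\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

ME laws do not need oscillating densities to beat the Erlang rate. Unimodality is compatible with quadratic decay of the SCV, and the best constant is $4/3$. An increasing failure rate forces an exponential tail on the scale of the standard deviation, and Theorem~\ref{thm:cost} turns this into an unavoidable factor of order $\log^2N$. Log-concavity forces two such tails and costs a further factor $8$. The lower-order terms, and the least variable laws of each shape at a fixed order, remain to be determined.

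\end{document}
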